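# A tight trade-off between the number and the size of subproblems in objective-space computation of the nadir point

Claude

*Autonomous unpublished manuscript*

**Abstract** Exact methods for the nadir point of a multiobjective discrete optimization problem typically solve either many small subproblems or fewer subproblems of growing size. We determine the best worst-case compromise. Fix the number of objectives $p\ge3$, let $r=\lfloor (p-1)/2\rfloor$, and consider problems with at most $N$ nondominated points and objective values in $\{0,\dots,M-1\}$. We give a deterministic algorithm that solves $O(N+(N/(t+1))^r)$ subproblems, each with at most $t$ disjunctive cuts. If $M\ge N^{1+\delta}$ for a fixed $\delta>0$, this is optimal among all algorithms that reach the problem only through subproblems with one copy of the feasible set and a description of $O(t+1)$ words. The lower bound allows arbitrary formulations and randomization, and it applies to any nontrivial estimate of a single nadir value. Under the same assumptions, the least possible total size of the subproblems is $\Theta(N^{2-1/r})$, even if their sizes may vary. The results carry over to generating the nondominated set, with $r=\lfloor p/2\rfloor$.

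**Keywords** Nadir point · Multiobjective discrete optimization · Disjunctive cuts · Oracle complexity

## 1 Introduction

The nadir point of a multiobjective problem records the worst value that each objective takes on the efficient set. With the ideal point, it gives the range of the available trade-offs. For a multiobjective discrete optimization (MODO) problem with $p\ge 3$ objectives, exact methods find it by calling a single-objective solver repeatedly. Their cost depends on the number of calls and on how much each call adds to the original model.

One family of methods keeps the additions small. Ehrgott and Tenfelde-Podehl [6] reduce the task to problems with $p-1$ objectives. The nadir point determination algorithm (NPDA) of Kirlik and Sayın [9] searches a $(p-2)$-dimensional space with $\varepsilon$-constraint subproblems. For $N$ nondominated points, their analysis bounds the number of rectangles by $(N+1)^{p-2}$. Köksalan and Lokman [11] give another exact search. The best general bounds come from work on generating the nondominated set. Dächert and Klamroth [4] prove a linear bound for three objectives, and Klamroth, Lacour and Vanderpooten [10] prove $O(N^{\lfloor p/2\rfloor})$ for any fixed $p$. Combined with [6], this yields the nadir point in $O(N^r)$ calls, where $r=\lfloor(p-1)/2\rfloor$.

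A second family keeps the number of calls small. Sylva and Crema [13] remove the region dominated by each known point with a disjunctive cut, and Jorge [7] uses such cuts to optimize over the efficient set. These methods need $O(N)$ calls, but a subproblem may carry $N$ cuts. In the experiments of [9], NPDA is generally ahead of Jorge's algorithm for three and four objectives and generally behind it for five. Boland, Charkhgard and Savelsbergh [2] design a decomposition that limits both the number of regions and the number of disjunctive constraints, and they show that it works well in practice. To our knowledge, the optimal relation between these two quantities has not been determined.

We determine this relation, and we show that no other way of formulating subproblems improves on cuts. Throughout, $p$ is fixed and objective values lie in $\{0,\dots,M-1\}$.

- With at most $t$ cuts per subproblem, a component of the nadir point can be found deterministically in $N+O((1+N/(t+1))^r)$ calls. Hence $O(N^{1-1/r})$ cuts per subproblem suffice for a linear number of calls.
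- Let $M\ge N^{1+\delta}$ for a fixed $\delta>0$. Consider any algorithm that reaches the problem only through subproblems with one copy of the feasible set. If $t_1,t_2,\dots$ are the lengths of their descriptions in words, then on some instance
$$\mathbb E\sum_j\min\{1,\;t_j^{\,r}/N^{r-1}\}=\Omega(N).$$

Under these assumptions, no change to the search order, pruning rules or scalarization of NPDA gives $o(N^r)$ calls while the subproblems keep constant size. For five objectives, the bounds of both families correspond to total size $N^2$, whereas the optimum is $\Theta(N^{3/2})$.

The upper bound draws on computational geometry. Bounds of the form $(N/t)^r$ are familiar from shallow cuttings [12] and shallow packings [5], and our count uses the sampling method of Clarkson and Shor [3]. Those results concern a point set given in advance. Here the points are discovered during the search, so each box must be chosen without knowing the later points. The lower bound starts from a product of planar staircases, the standard example with many maximal empty orthants (see [8]). We randomize its steps so that no short description can follow many of them, and we then hide points at its corners.

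Section 2 defines the model and Sect. 3 develops the counting tools. The algorithm is given in Sect. 4 and the lower bound in Sect. 5. Section 6 concludes.

## 2 Notation and definitions

Let $G=\{0,\dots,M-1\}$ with $M\ge 2$. We consider
$$(\mathbf{MODO})\qquad \min\ f(x)=(f_1(x),\dots,f_p(x))\quad\text{s.t. } x\in\mathcal X,$$
where $\mathcal X\neq\emptyset$ is discrete and $\mathcal Y=f(\mathcal X)\subseteq G^p$. For vectors, $\le$ and $<$ are required to hold in every component, and $\mathbf 1$ is the all-ones vector. Implied constants depend only on $p$ unless stated otherwise.

**Definition 1** A point $y\in\mathcal Y$ is *nondominated* if no $y'\in\mathcal Y\setminus\{y\}$ satisfies $y'\le y$. These points form the set $\mathcal Y_{ND}$. The *nadir point* has components $y^{\rm nad}_k=\max\{y_k:y\in\mathcal Y_{ND}\}$.

**Definition 2** A *subproblem* is a pair $(S,g)$ with $S\subseteq G^p$ and $g:S\to\mathbb R$. Given this pair, the solver returns an optimal solution of
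$$\min\ g(f(x))\quad\text{s.t. } f(x)\in S,\ x\in\mathcal X,$$
together with its outcome, or it reports infeasibility. An *objective-space algorithm* learns about $\mathcal X$ only from such calls. It must work whichever optimal solutions are returned.

No convexity or monotonicity is assumed. Any model that adds auxiliary variables and linear or nonlinear constraints on these variables and $f(x)$ has this form, once the auxiliary variables are eliminated. Memory and computation between calls are unrestricted.

**Definition 3** An *encoding* assigns subproblems to binary strings. It may depend on $p$, $M$ and $N$, but not on the instance. A subproblem submitted as a string of $b$ bits has *size* $\max\{1,\lceil b/\log_2M\rceil\}$.

Size therefore counts the words added to the original model. The lower bound uses only one property of an encoding:
$$\text{at most } M^{t+1}\text{ subproblems have size at most } t. \tag{1}$$

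Fix an index $k$, put $d=p-1$ and $r=\lfloor d/2\rfloor$, and let $\bar y\in G^d$ denote $y$ without its $k$th component. The *cut* of a point $a\in G^d$ is the constraint $\bar f(x)\not\ge a$. It has the usual linear form
$$\bar f_i(x)\le a_i-1+M(1-\beta_i)\quad(i=1,\dots,d),\qquad \sum_i\beta_i\ge1,\qquad \beta\in\{0,1\}^d .$$
Our upper bounds refer to the *natural encoding*, which lists the bounds on the objectives and the points whose cuts are imposed. In it, an $\varepsilon$-constraint subproblem with $t$ cuts has size $O(t+1)$. The subproblems of NPDA can likewise be written in $O(1)$ words.

## 3 Theoretical background

Let $A$ be the set of minimal points of $\{\bar y:y\in\mathcal Y\}$. For $a\in A$, put $\varphi(a)=\min\{y_k:y\in\mathcal Y,\ \bar y=a\}$. The first lemma is the reduction of [6] in the form that we need.

**Lemma 1** *We have $|A|\le|\mathcal Y_{ND}|$ and $y_k^{\rm nad}=\max_{a\in A}\varphi(a)$.*

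*Proof* For $a\in A$, the outcome with projection $a$ and $k$th component $\varphi(a)$ is nondominated. This gives the first claim and $y_k^{\rm nad}\ge\max_a\varphi(a)$. Conversely, let $y\in\mathcal Y_{ND}$ and choose $a\in A$ with $a\le\bar y$. If $\varphi(a)<y_k$, then $y$ is dominated. Hence $y_k\le\varphi(a)$. □

A finite set $R\subset\mathbb R^d$ is *generic* if no two of its points agree in any coordinate. An orthant $\{y:y<u\}$ with $u\in(\mathbb R\cup\{\infty\})^d$ is *empty* if it contains no point of $R$. We use one published result.

**Theorem 1** ([1,8]; see also [10, Sect. 5.1]) *For fixed $d\ge2$, a generic set $R\subset\mathbb R^d$ has $O((|R|+1)^{\lfloor d/2\rfloor})$ inclusion-maximal empty orthants.*

Call a nonempty set $\Phi\subseteq R$ a *face* of $R$ if no $y\in R$ satisfies $y<\max\Phi$, where the maximum is taken componentwise.

**Lemma 2** *A generic set $R\subset\mathbb R^d$ has $O((|R|+1)^r)$ faces.*

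*Proof* If $\Phi$ is a face, the orthant with apex $\max\Phi$ is empty. It lies in a maximal empty orthant, with apex $u$ say. Every $y\in\Phi$ satisfies $y\le u$ but not $y<u$, so it agrees with $u$ in some coordinate. By genericity, at most $d$ points of $R$ do so. Each $u$ therefore accounts for at most $2^d$ faces, and Theorem 1 applies. □

The next lemma will bound the number of infeasible subproblems.

**Lemma 3** *Let $B\subset\mathbb R^d$ be generic and let $s\ge1$ be an integer. Suppose that the vectors $v^j,u^j\in\mathbb R^d$, $j=1,\dots,K$, satisfy the following conditions.*

*(a) The set $B_j=\{y\in B:y\le u^j\}$ can be partitioned into $d$ groups of $s$ points each, so that every point $y$ of the $i$th group has $y_i>v^j_i$.*

*(b) Whenever $j<j'$, there is an index $i$ with $v^{j'}_i\ge u^j_i$.*

*Then $K=O((1+|B|/s)^r)$.*

*Proof* Form $R'$ by keeping each point of $B$ independently with probability $1/s$. Form $R$ by keeping each point of $R'$ independently with probability $1/2$.

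Fix $j$. The set $R'$ contains exactly one point from each group of $B_j$ with probability $(1-1/s)^{(s-1)d}\ge e^{-d}$, where the left side is $1$ if $s=1$. In that case put $b^j=\max(R'\cap B_j)$, so that
$$v^j<b^j\le u^j. \tag{2}$$
Let $\Phi_j$ consist of the points of $R'\cap B_j$ that agree with $b^j$ in some coordinate. Then $\max\Phi_j=b^j$. Call $j$ *good* if, in addition, $R\cap B_j=\Phi_j$. Each $j$ is good with probability at least $(2e)^{-d}$.

If $j$ is good, then $\Phi_j$ is a face of $R$. Indeed, a point $y\in R$ with $y<b^j$ would lie in $R\cap B_j=\Phi_j$, but every point of $\Phi_j$ agrees with $b^j$ in some coordinate. If $j<j'$ are both good, then (b) and (2) give an index $i$ with $b^{j'}_i>v^{j'}_i\ge u^j_i\ge b^j_i$. Distinct good indices thus give distinct faces. By Lemma 2,
$$(2e)^{-d}K=O\big(\mathbb E\,(|R|+1)^r\big).$$
Since $|R|$ is binomial with mean $|B|/(2s)$, the right side is $O((1+|B|/s)^r)$. □

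## 4 Finding the nadir point with a limited number of cuts

The algorithm maintains a set $F\subseteq A$ of points already found and a list $\mathcal U$ of upper vertices of boxes already exhausted. It picks a location $z$ that neither of them accounts for. It then enlarges the box below $z$ along each axis in turn, until $s$ further points have entered. Every box exhausted earlier misses one of these $d$ groups entirely, as Lemma 3 requires.

To handle ties and the boundary of $G^d$, the enlargement works with *markers*. The $\nu$th point found, $a$, has the marker $a+\frac{\nu}{\nu+1}\mathbf 1$. There is also a dummy marker for each $i\in\{1,\dots,d\}$ and $\mu\in\{1,\dots,s\}$. Its $i$th coordinate is $M+\mu$ and its other coordinates are $-(is+\mu)$. The set of markers is always generic. Markers are never passed to the solver.

For an integer vector $\varepsilon$, define
$$\begin{aligned}\mathbf Q(\varepsilon)\qquad\min\quad& M\sum_{i=1}^d\bar f_i(x)+f_k(x)\\ \text{s.t.}\quad&\bar f(x)\le\varepsilon\\ &\bar f(x)\not\ge a\qquad\text{for all }a\in F\text{ with }a\le\varepsilon\\ &x\in\mathcal X.\end{aligned}$$

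**Algorithm BEA** (box enlargement algorithm)

**Input:** A MODO problem, an index $k$ and a cut budget $t\in\{0,1,2,\dots\}$.

**Output:** $y_k^{\rm nad}$.

**Step-0** Set $s=\lfloor t/d\rfloor+1$, $F=\emptyset$ and $\mathcal U=\emptyset$. Create the dummy markers.

**Step-1** Choose $z\in G^d$ such that no $a\in F$ has $a\le z$ and no $\varepsilon\in\mathcal U$ has $z\le\varepsilon$. If there is none, go to Step-4.

**Step-2** Set $u=z+\mathbf 1$. For $i=1,\dots,d$, raise $u_i$ to the smallest value at which $s$ additional markers lie in $\{y:y\le u\}$. Then set $\varepsilon_i=\lfloor u_i\rfloor-1$ for all $i$.

**Step-3** Solve $Q(\varepsilon)$.

- If it is infeasible, add $\varepsilon$ to $\mathcal U$.
- Otherwise let $x^*$ be the solution returned. Add $\bar f(x^*)$ to $F$, create its marker and record $f_k(x^*)$.

Go to Step-1.

**Step-4** Return the largest recorded value.

In Step-1 it suffices to inspect the maximal points of $\{z\in G^d: z\not\ge a\text{ for all }a\in F\}$. Up to a shift by $\mathbf 1$, these are the local upper bounds maintained in [10]. The work between calls is therefore polynomial in $|F|$, $t$ and $\log M$.

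**Lemma 4** *Every iteration has the following properties.*

*(i) Step-2 is well defined, $z\le\varepsilon$, and $Q(\varepsilon)$ has at most $t$ cuts.*

*(ii) If $Q(\varepsilon)$ is feasible, then $a=\bar f(x^*)$ lies in $A\setminus F$ and $f_k(x^*)=\varphi(a)$.*

*(iii) If $Q(\varepsilon)$ is infeasible, then no $a\in A\setminus F$ has $a\le\varepsilon$, and no marker created later lies in $\{y:y\le u\}$.*

*Proof* (i) The marker of $a\in F$ is at most $z+\mathbf 1$ only if $a\le z$, and every dummy marker has a coordinate above $M$. The initial box thus contains no marker. While $u_i$ is raised, markers enter one at a time, and the $s$ dummy markers of axis $i$ are available to enter. So Step-2 is well defined. It ends with $u>z+\mathbf 1$, which gives $\varepsilon\ge z$.

The final box contains exactly $ds$ markers. The last one to enter along axis $i$ has $i$th coordinate $u_i$. If $a\in F$ and $a\le\varepsilon$, then the marker of $a$ is strictly below $u$ in every coordinate. There are at most $d(s-1)\le t$ such markers.

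(ii) If $a\le y\le\varepsilon$, then $a\le\varepsilon$. The constraints of $Q(\varepsilon)$ therefore restrict $\bar f(x)$ exactly to the set
$$\{y:\ y\le\varepsilon,\ y\not\ge a\text{ for all }a\in F\}. \tag{3}$$
This set is closed under decreasing coordinates and is disjoint from $F$. Since $0\le f_k<M$, the objective minimizes $\sum_i\bar f_i$ first and $f_k$ second. The claim follows.

(iii) By (ii), $F\subseteq A$, and distinct points of $A$ are incomparable. A point $a\in A\setminus F$ with $a\le\varepsilon$ would thus lie in (3) and make $Q(\varepsilon)$ feasible.

Now let $a+\eta\mathbf 1$ be a marker created later, so that $a\in A\setminus F$. Each $u_i$ is a coordinate of an existing marker, and so its fractional part is less than $\eta$. Hence $a_i+\eta\le u_i$ implies $a_i\le\lfloor u_i\rfloor-1=\varepsilon_i$. By the first part, this cannot hold for all $i$. □

**Example** Let $d=2$, $M=20$ and $t=2$, so that $s=2$. Suppose that
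$$F=\{(1,17),(3,14),(5,11),(8,8),(11,5),(14,3)\}$$
and $z=(7,10)$. Raising $u_1$ admits the markers of $(8,8)$ and $(11,5)$. Raising $u_2$ admits those of $(5,11)$ and $(3,14)$. We obtain $\varepsilon=(10,13)$, with cuts for $(5,11)$ and $(8,8)$. This one subproblem searches the three boxes with upper vertices $(4,13)$, $(7,10)$ and $(10,7)$.

**Theorem 2** *BEA returns $y_k^{\rm nad}$. It solves exactly $|A|\le|\mathcal Y_{ND}|$ feasible subproblems, and every subproblem has at most $t$ cuts. At any time, the number of infeasible subproblems solved so far is*
$$O\!\left(\Big(1+\frac{|F|}{t+1}\Big)^{r}\right).$$

*Proof* By Lemma 4, each iteration either adds a new point of $A$ to $F$ or makes its own $z$ ineligible in Step-1. The algorithm therefore stops. By Lemma 4(iii), any point of $A\setminus F$ is eligible in Step-1, so $F=A$ at termination. Lemmas 1 and 4(ii) show that the output is correct.

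Fix a time and let $B$ be the current set of markers, so that $|B|=|F|+ds$. Let $z^j,u^j,\varepsilon^j$, $j=1,\dots,K$, belong to the infeasible iterations so far, in chronological order. Put $v^j=z^j+\mathbf 1$.

By Lemma 4(iii), the points of $B$ in $\{y:y\le u^j\}$ are exactly the $ds$ markers admitted in Step-2 of that iteration. Those admitted along axis $i$ have $i$th coordinate above $v_i^j$. This is condition (a) of Lemma 3. If $j<j'$, then $z^{j'}\not\le\varepsilon^j$. Hence $z_i^{j'}\ge\lfloor u^j_i\rfloor$ for some $i$, and so $v_i^{j'}>u_i^j$. This gives condition (b). Lemma 3 and $s\ge(t+1)/d$ complete the proof. □

**Corollary 1** *Let $N=|\mathcal Y_{ND}|$. Without knowledge of $N$, the nadir point can be computed with $O(N)$ subproblems, each having $O(N^{1-1/r})$ cuts.*

*Proof* For each $k$ and for $i=0,1,\dots$, run BEA with $t=\lfloor2^{i(1-1/r)}\rfloor$, and abandon the run as soon as $|F|>2^i$. Stop at the first completed run. By Theorem 2, run $i$ solves $O(2^i)$ subproblems. The last run has $2^i<2N$. □

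## 5 Lower bounds

We say that a possibly randomized algorithm *estimates* $y_p^{\rm nad}$ if its error is less than $(M-1)/2$ with probability at least $2/3$. An error of at most $(M-1)/2$ can be guaranteed without any call.

**Theorem 3** *Let $p\ge3$, $r=\lfloor(p-1)/2\rfloor$, $N\ge3r+4$ and $M\ge2N$, and put $\lambda=\log M/\log(M/N)$. Fix any encoding. Consider an objective-space algorithm that estimates $y_p^{\rm nad}$ on all instances with $\mathcal Y\subseteq G^p$ and $|\mathcal Y_{ND}|\le N$. On one of these instances, with ties broken lexicographically, the sizes $t_1,t_2,\dots$ of its subproblems satisfy*
$$\mathbb E\sum_j\min\left\{1,\frac{(\lambda t_j)^r}{N^{r-1}}\right\}\ \ge\ cN,$$
*where $c>0$ depends only on $p$.*

In the proof, $k=p$, $\mathcal X=\mathcal Y$ and $f$ is the identity. For a subproblem $q=(S,g)$, order $S$ by the value of $g$ and break ties lexicographically. Denote this linear order by $\prec_q$. The solver returns the first point of $S\cap\mathcal Y$ in this order.

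### 5.1 A staircase that short descriptions cannot follow

Put
$$n=\left\lfloor\frac N{3r+4}\right\rfloor,\qquad L=\left\lfloor\frac M{4n}\right\rfloor,\qquad\kappa=(p+3)\lambda .$$
Since $n\le N/7$ and $M/N\ge2$, we have $L\ge 7M/(4N)-1\ge M/N$. Thus $L\ge 2$ and $L^\kappa\ge M^{p+3}$.

For $\xi\in\{0,\dots,2L-1\}^{2n}$, define the *corners*
$$c^i=(2Li+\xi_i,\ 2n-1-i)\in G^2,\qquad i=0,\dots,2n-1 .$$
They are pairwise incomparable. Call $c^i$ *high* if $\xi_i\ge L$. Let $D$ be the set of points of $G^2$ that are at most some corner. The row of $D$ with second coordinate $2n-1-i$ ends exactly at $c^i$.

Split the first $2r$ coordinates of $G^d$ into $r$ consecutive pairs, and let $\pi_1,\dots,\pi_r$ be the projections onto these pairs. Define
$$W=\{z\in G^d:\ \pi_l(z)\notin D\text{ for some }l\}.$$
This set is nonempty and is closed under increasing coordinates within $G^d$. It has at most $r(2n+1)$ minimal points, because $G^2\setminus D$ has at most $2n+1$. For $T\subseteq G^p$, write
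$$T'=\{z\in G^d:\ (z,0)\in T\text{ or }(z,M-1)\in T\}.$$

**Lemma 5** *There is a vector $\xi$ with at least $n$ high corners and the following property. If $q$ is a subproblem of size $t$, and $T$ is an initial segment of $\prec_q$ with $T'\cap W=\emptyset$, then each $\pi_l(T')$ contains at most $\kappa t$ high corners.*

*Proof* Choose the $\xi_i$ independently and uniformly. First fix a set $C\subseteq G^2$, and put
$$m_i=\max\{\alpha:(\alpha,2n-1-i)\in C\}-2Li,$$
with $m_i=-\infty$ if this row of $C$ is empty. Define independent random variables
$$V_i=\begin{cases}0&\text{if }\xi_i<m_i,\\ L&\text{if }\xi_i=m_i\ge L,\\ 1&\text{otherwise.}\end{cases}$$
If $m_i<L$, then $V_i\le1$. If $m_i\ge L$, then $\mathbb EV_i\le L\cdot\frac1{2L}+\Pr(\xi_i>m_i)\le1$. Hence $\mathbb E\prod_iV_i\le1$.

Suppose that $C\subseteq D$. Then $m_i\le\xi_i$ for every $i$, with equality exactly when $c^i\in C$. So $\prod_iV_i=L^h$, where $h$ is the number of high corners in $C$. Markov's inequality gives
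$$\Pr(C\subseteq D\text{ and }C\text{ contains more than }\kappa t\text{ high corners})\le L^{-\kappa t}\le M^{-(p+3)t}.$$

We apply this bound to the sets $C=\pi_l(T')$, where $T$ ranges over all initial segments of $\prec_q$. For each $q$ there are at most $r(M^p+1)$ such sets, and they do not depend on $\xi$. Moreover, $T'\cap W=\emptyset$ implies $\pi_l(T')\subseteq D$. By (1), the property fails with probability at most
$$\sum_{t\ge1}M^{t+1}\,r(M^p+1)\,M^{-(p+3)t}\le2r\sum_{t\ge1}M^{-t}=\frac{2r}{M-1}<\frac12 .$$
At least $n$ of the $2n$ corners are high with probability at least $1/2$. Some $\xi$ therefore meets both requirements. □

### 5.2 Hiding points at the corners

Fix $\xi$ as in Lemma 5 and select $n$ high corners. Let $H$ consist of the points $h\in G^d$ for which every $\pi_l(h)$ is a selected corner and, if $d$ is odd, $h_d=M-1$. Then $|H|=n^r$, the points of $H$ are pairwise incomparable, and $H\cap W=\emptyset$. For $P\subseteq H$ and $h\in P$, define the instances
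$$\mathcal Y_P=(W\cup P)\times\{0,M-1\},\qquad \mathcal Y_{P,h}=\mathcal Y_P\setminus\{(h,0)\}.$$

**Lemma 6** *If $|P|\le4n$, both instances have at most $N$ nondominated points. The value $y_p^{\rm nad}$ is $0$ for $\mathcal Y_P$ and $M-1$ for $\mathcal Y_{P,h}$.*

*Proof* In either instance, the projection of a nondominated point is a minimal point of $W$ or a point of $P$. Distinct nondominated points have distinct projections. Their number is thus at most $r(2n+1)+4n\le(3r+4)n\le N$.

In $\mathcal Y_P$, each point $(z,M-1)$ is dominated by $(z,0)$. No point of $(W\cup P)\setminus\{h\}$ is at most $h$, so $(h,M-1)$ is nondominated in $\mathcal Y_{P,h}$. □

*Proof of Theorem 3* In a run on $\mathcal Y_P$, say that $h\in P$ is *discovered* when the solver first returns $(h,0)$ or $(h,M-1)$. Let $\Delta$ be the number of points discovered.

*Many points must be discovered.* Let $|P|\le4n$ and $h\in P$. Run the algorithm on $\mathcal Y_P$ and on $\mathcal Y_{P,h}$ with the same random choices. The runs coincide unless the first one receives $(h,0)$. By Lemma 6, no output is acceptable for both instances. Each run succeeds with probability at least $2/3$, so $h$ is discovered with probability at least $1/3$.

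Now choose $P$ at random, including each point of $H$ independently with probability $\rho=n^{1-r}$. Then $\mathbb E|P|=n$ and $\mathbb E|P|^2\le n^2+n\le2n^2$. Let $\mathcal E$ be the event $|P|\le4n$. We have
$$\mathbb E\big[|P|\,1_{\mathcal E}\big]\ge n-\frac{\mathbb E|P|^2}{4n}\ge\frac n2,\qquad\text{and so}\qquad\mathbb E[\Delta\,1_{\mathcal E}]\ge\frac n6. \tag{4}$$

*A small subproblem rarely discovers a point.* Let $q=(S,g)$ have size $t$. Let $T$ be the longest initial segment of $\prec_q$ that is disjoint from $\mathcal Y_\emptyset$. It does not depend on $P$, and $T'\cap W=\emptyset$. A point of $H$ is determined by its $r$ projections, so Lemma 5 gives
$$|H\cap T'|\le(\kappa t)^r .$$

The answer to $q$ on $\mathcal Y_P$ can be produced as follows. Scan $T\cap(H\times\{0,M-1\})$ in the order $\prec_q$ and return the first point whose projection lies in $P$. If there is none, give the answer for $\mathcal Y_\emptyset$.

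We may postpone the random decision whether $h\in P$ until $h$ is first scanned. A call makes a discovery exactly when one of its new decisions is positive, and the scan then stops. Given the past, a call of size $t$ therefore makes at most one discovery, and it does so with probability at most
$$w(t)=\min\{1,\rho(\kappa t)^r\}.$$

*Combining the two bounds.* Put $\Lambda=\sum_jw(t_j)$. Let $\Delta'$ count the discoveries made by those calls $j$ for which $\sum_{i\le j}w(t_i)\le n/12$. This condition is decided before call $j$ is answered, so $\mathbb E\Delta'\le n/12$. If $\Lambda\le n/12$, then $\Delta=\Delta'$. On $\mathcal E$ we always have $\Delta\le4n$. Thus (4) gives
$$\frac n6\le\frac n{12}+4n\Pr\left(\mathcal E\text{ and }\Lambda>\frac n{12}\right).$$
The probability on the right is at least $1/48$. Hence there is a fixed $P$ with $|P|\le4n$ for which $\Pr(\Lambda>n/12)\ge1/48$. On this instance, $\mathbb E\Lambda\ge n/576$.

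Finally, $n\ge N/(6r+8)$ and $\kappa=(p+3)\lambda$. So $w(t)=O(\min\{1,(\lambda t)^r/N^{r-1}\})$, and the theorem follows. □

### 5.3 Comparison of the bounds

In this subsection, $\delta>0$ is fixed, $M\ge N^{1+\delta}$ and $N$ is sufficiently large. Then $M\ge 2N$ and $\lambda\le1+1/\delta$. Implied constants may also depend on $\delta$ and on the parameter $\gamma$ below. Worst cases are taken over instances with $\mathcal Y\subseteq G^p$ and at most $N$ nondominated points.

**Theorem 4** *Let $p\ge3$ and $r=\lfloor(p-1)/2\rfloor$. The following statements hold for objective-space algorithms that compute the nadir point.*

*(a) Suppose that every subproblem has size at most $t$, where $t$ exceeds a constant depending on $p$. Then the optimal worst-case number of subproblems is*
$$\Theta\big(N+(N/t)^r\big).$$

*(b) Suppose that sizes are unrestricted and that a subproblem of size $t$ costs $t^\gamma$, for a fixed $\gamma\ge0$. Then the optimal worst-case total cost is*
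$$\Theta\big(N^{1+\min\{\gamma,r\}(1-1/r)}\big).$$
*In particular, the optimal total size is $\Theta(N^{2-1/r})$.*

*The upper bounds are deterministic and use the natural encoding. The lower bounds hold in expectation for every encoding, even for randomized algorithms that only estimate one component.*

*Proof* (a) For the upper bound, run BEA for each $k$ with a cut budget proportional to $t$. For the lower bound, every term of the sum in Theorem 3 is $O(\min\{1,t^r/N^{r-1}\})$. The expected number of terms is therefore $\Omega(\max\{N,(N/t)^r\})$.

(b) For the upper bound, use Corollary 1 if $\gamma\le r$, and BEA with no cuts otherwise. For the lower bound, put $\gamma'=\min\{\gamma,r\}$. Every $x>0$ satisfies $\min\{1,x^r\}\le x^{\gamma'}$. Taking $x=\lambda t_j/N^{1-1/r}$ in Theorem 3 gives
$$\mathbb E\sum_jt_j^{\gamma}\ \ge\ \mathbb E\sum_jt_j^{\gamma'}\ \ge\ c\,\lambda^{-\gamma'}N^{1+\gamma'(1-1/r)}.\qquad\square$$

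For $p\le4$ we have $r=1$, and cuts do not change the order of the number of calls. The first case in which they do is $p=5$, shown in Table 1. There they lower the order of the worst-case cost exactly when $\gamma<2$. This is also the case in which Jorge's algorithm overtakes NPDA in [9], although a worst-case result does not by itself explain experiments on random instances.

**Table 1** Worst-case bounds for the nadir point with five objectives

| Method | Cuts per subproblem | Subproblems | Total size |
|---|---|---|---|
| Best method with subproblems of constant size | $O(1)$ | $\Theta(N^2)$ | $\Theta(N^2)$ |
| One cut for every known point [7,13] | up to $N$ | $\Theta(N)$ | $O(N^2)$ |
| Corollary 1 | $O(\sqrt N)$ | $\Theta(N)$ | $\Theta(N^{3/2})$ |
| Any objective-space algorithm | unrestricted | $\Omega(N)$ | $\Omega(N^{3/2})$ |

The same arguments settle the corresponding question for the whole nondominated set.

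**Corollary 2** *For $p\ge2$, statements (a) and (b) of Theorem 4 hold for generating $\mathcal Y_{ND}$, with $r=\lfloor p/2\rfloor$.*

*Proof* Take $d=p$ and $\bar f=f$. In BEA, use the objective $\sum_if_i(x)$ and return $F$. Then $A=\mathcal Y_{ND}$, and Lemma 4, Theorem 2 and Corollary 1 hold with the references to $f_k$ omitted.

For the lower bound, use $T'=T$, $\mathcal Y_P=W\cup P$ and $\mathcal Y_{P,h}=\mathcal Y_P\setminus\{h\}$. Lemma 5 and the count in Lemma 6 are unchanged. The point $h$ is nondominated in $\mathcal Y_P$, so the two instances require different outputs. Their runs coincide unless $h$ is returned. The proof of Theorem 3 now applies with the scan taken over $T\cap H$, and the proof of Theorem 4 is unchanged. □

## 6 Conclusion

For a fixed number of objectives and a range $M\ge N^{1+\delta}$, we have determined how many subproblems of a given size an objective-space algorithm needs to find the nadir point. Boxes with ordinary dominance cuts attain the optimum at every size. Other formulations, randomization and mixtures of small and large subproblems gain at most a constant factor in the worst case. For $2N\le M<N^{1+\delta}$, Theorem 3 gives the same lower bounds up to a factor $O(\log^rN)$.

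Three questions remain. The trade-off for $M<2N$ is not determined here. The lower bound does not cover methods that inspect the constraints defining $\mathcal X$ or that place several copies of $\mathcal X$ in one model. Finally, we have not tested BEA computationally, and its best cut budget in practice will depend on how a solver responds to disjunctions.
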